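# UNCOMPUTABLE THRESHOLDS IN INVEXITY CRITERIA FOR VECTOR-VALUED FUNCTIONS

Claude

*Autonomous unpublished manuscript*

Sach and Phuong gave a necessary condition and a sufficient condition for a $C^{11}$-map $F:R^n\to R^k$ to be locally invex at a point. Both use only the Jacobian matrix and the generalised Hessians of the components at that point. For closed convex cones with nonempty interior, we show that their sufficient condition is the best one in these terms, and we find the best necessary condition. For the nonnegative orthant and suitable fixed $n$ and $k$, the latter is undecidable: on monotone one-parameter families of polytopes with algebraic vertices, its finite thresholds are exactly the left-computable real numbers. For the orthant, it can be expressed by a first-order formula over the reals if and only if $\min(n,k)\leqslant2$.

## 1. Introduction

Let $X=R^n$ and $Y=R^k$, and let $Q\subset Y$ be a closed convex cone with nonempty interior. We place the base point at the origin and call a differentiable map $F=(f_1,\dots,f_k)$ *$Q$-invex* if there is a map $\eta$ such that

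$$F(x)-F(0)\in F'(0)\eta(x)+Q \tag{1.1}$$

for all $x$ near $0$. The notion goes back to Hanson [8] and to Craven [4], who gave second order criteria for $C^2$-maps. Sach and Phuong [13] extended these to $C^{11}$-maps, that is, maps with a locally Lipschitz derivative, by using the generalised Hessian $\partial^2$ of [9]. Put

$$A=F'(0),\qquad H=\partial^2f_1(0)\times\dots\times\partial^2f_k(0),\qquad K=\{y\in Q^+:A^Ty=0\},$$

where $Q^+$ is the positive polar cone, and write $yM=\sum y_iM_i$. By [13, Theorem 3.2], the condition

$$(\forall v)(\exists M\in H)(\forall y\in K)\qquad yM[v,v]\geqslant0 \tag{1.2}$$

is necessary for invexity, and the condition

$$(\forall v\ne0)(\forall M\in H)(\forall y\in K\setminus\{0\})\qquad yM[v,v]>0 \tag{1.3}$$

is sufficient. Examples in [13] show that the quantifier on $M$ cannot be replaced by the opposite one in either condition.

Our purpose is to determine how far these criteria can be improved using the same information $(A,H)$. Condition (1.3) cannot be improved at all. Condition (1.2) can, and we identify its strongest replacement. The main result, Theorem 3.3, is a lower bound on the complexity of that replacement. When polytopes with algebraic vertices are translated with a parameter, a finite threshold for (1.2) or (1.3) is an algebraic number. The threshold for the best necessary condition can be any limit of a computable increasing sequence of rationals, even for $Q=R^k_+$ and suitable fixed $n,k$. Hence no necessary condition that an algorithm can check is best possible there.

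We know of no earlier description of the generalised Hessians of invex vector-valued maps. The closest work on the information carried by $\partial^2f$ is that of Barbet, Daniilidis and Soravia [1], who ask when it contains the Hessian of a touching $C^2$-minorant. Bartl and Fabian [2] realise every compact convex set of matrices as a Clarke Jacobian, without inequality constraints on the map. Guan and So [7] study a different hardness question, concerning deterministic second order optimisation of $C^{11}$-functions. Conditions based on directional derivatives, such as those in [6], use more information than $(A,H)$ and are outside our scope. The form of Theorem 3.3 is modelled on the Hochman–Meyerovitch description of the entropies of shifts of finite type [10].

Section 2 relates $C^{11}$-maps to homogeneous ones. Section 3 gives the best criteria and states the main theorem. Section 4 constructs the examples which prove it. Section 5 shows that, for the orthant, formulas of the type (1.2) already fail to be best possible when $n=k=3$.

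## 2. Preliminaries

Let $E$ be the space of symmetric $n\times n$ matrices with the operator norm. The letters $C,c$ denote positive constants which may change from line to line. The set $\partial^2f(0)$ is the convex hull of all limits of Hessians $f''(x_j)$ with $x_j\to0$. It is nonempty and compact [9].

A *datum* is a pair $(A,H)$, where $A$ is a $k\times n$ matrix and $H=H_1\times\dots\times H_k$ is a product of nonempty compact convex subsets of $E$. The datum of a $C^{11}$-map is the pair defined in Section 1. A datum is *admissible* if it is the datum of some $Q$-invex $C^{11}$-map. Thus admissibility is the strongest necessary condition for invexity that depends only on the datum.

For a compact convex set $Z\subset E$, let $\mathcal S(Z)$ be the class of functions $g:X\to R$ with Lipschitz gradient such that

$$g(tx)=t^2g(x)\quad(t\in R,\ x\in X),\qquad g''\in Z\ \text{ almost everywhere}.$$

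We shall use three simple facts.

1. A continuous function on an open set has a locally Lipschitz gradient, with $f''\in Z$ almost everywhere, if and only if the Hessians of its mollifications lie in $Z$. This property therefore passes to averages and locally uniform limits. It implies that $f''(x)\in Z$ wherever $f'$ is differentiable, since the Hessians of the mollifications converge to $f''(x)$ there.

2. If $g\in\mathcal S(Z)$ and $L$ is linear, then $g\circ L\in\mathcal S(L^TZL)$, again by mollification. The only member of $\mathcal S(\{M\})$ is $\frac12M[x,x]$.

3. If $L$ is surjective, every member of $\mathcal S(L^TZL)$ has the form $g\circ L$ with $g\in\mathcal S(Z)$. Indeed, its derivative along any vector of $\ker L$ has zero gradient and vanishes at $0$.

A *model* for $(A,H)$ is a map $G=(g_1,\dots,g_k)$ such that

$$g_i\in\mathcal S(H_i)\quad(1\leqslant i\leqslant k),\qquad \langle y,G(x)\rangle\geqslant0\quad(y\in K,\ x\in X). \tag{2.1}$$

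**LEMMA 2.1.** *Every admissible datum has a model.*

PROOF: Let $F$ be invex with datum $(A,H)$, and set

$$G_j(x)=\frac1{2j}\int_j^{2j}e^{2s}\big(F(e^{-s}x)+F(-e^{-s}x)-2F(0)\big)\,ds.$$

Fix a ball centred at $0$ and $\epsilon>0$. For large $j$, the map $G_j$ is defined and even on this ball, and it vanishes at $0$ together with its derivative. Its $i$th Hessian lies within $\epsilon$ of $H_i$ almost everywhere. By (1.1), $\langle y,G_j\rangle\geqslant0$ on the ball for $y\in K$.

A subsequence therefore converges locally uniformly on $X$ to an even map $G$, with $g_i''\in H_i$ almost everywhere and $\langle y,G\rangle\geqslant0$. For fixed $a$ and $x$, shifting the interval of integration gives $e^{2a}G_j(e^{-a}x)-G_j(x)=O(1/j)$. Hence $G$ is homogeneous of degree two. ∎

**LEMMA 2.2.** *For every $g\in\mathcal S(Z)$ there is a $C^{11}$-function $f$ such that $f(x)=g(x)+O(\|x\|^4)$ and $\partial^2f(0)=Z$.*

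PROOF: Choose $N_j\in Z$ $(j\geqslant2)$ so that every tail of the sequence is dense in $Z$. Let $\chi:R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. With $a_j=2^{-j}e_1$, put

$$\chi_j(x)=\chi\big(j^{-1}\log(4^j\|x-a_j\|)\big),$$

$$d_j(x)=g(a_j)+g'(a_j)(x-a_j)+\tfrac12N_j[x-a_j,x-a_j]-g(x),$$

and $f=g+\sum\chi_jd_j$. The summands are supported in the disjoint balls $B(a_j,4^{-j})$. Writing $r=\|x-a_j\|$, we have

$$|d_j|\leqslant Cr^2,\qquad \|d_j'\|\leqslant Cr,\qquad \|\chi_j'\|\leqslant \frac C{jr},\qquad\|\chi_j''\|\leqslant \frac C{jr^2}.$$

Consequently $f$ has a Lipschitz gradient and $f-g=O(\|x\|^4)$. Almost everywhere on the $j$th ball,

$$f''=(1-\chi_j)g''+\chi_jN_j+O(1/j).$$

Fact 1 gives $\partial^2f(0)\subset Z$. The reverse inclusion follows from $f''(a_j)=N_j$. ∎

In particular, taking $g$ quadratic shows that every datum belongs to some $C^{11}$-map.

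## 3. Best possible invexity criteria

**THEOREM 3.1.** *Let $Q$ be a closed convex cone with nonempty interior and let $(A,H)$ be a datum.*

1. *All $C^{11}$-maps with this datum are $Q$-invex if and only if (1.3) holds.*
2. *The datum is admissible if and only if it has a model.*

PROOF:

1. Sufficiency is [13, Theorem 3.2]. Suppose that $yM[v,v]\leqslant0$ for some $v\neq0$, $M\in H$ and $y\in K\setminus\{0\}$. Apply Lemma 2.2 to each $\frac12M_i[x,x]\in\mathcal S(H_i)$, obtaining a map $\widetilde G$. Then $F(x)=Ax+\widetilde G(x)-\|x\|^3y$ has datum $(A,H)$. It is not invex, since $\langle y,F(tv)\rangle<0$ for small $t>0$.

2. Necessity is Lemma 2.1. Conversely, let $G$ be a model. By (2.1), its values lie in the closure of $\Gamma=A(X)+Q$. Let $\widetilde G$ be obtained from $G$ by Lemma 2.2, and take $e\in\operatorname{int}Q$. The map $F(x)=Ax+\widetilde G(x)+\|x\|^3e$ has datum $(A,H)$, and $F(x)\in\overline\Gamma+\operatorname{int}Q\subset\Gamma$ for small $x\ne0$. So $F$ is invex. ∎

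Call a datum *algebraic* if $Q$ is polyhedral, the $H_i$ are polytopes, and $A$, $Q$ and the $H_i$ are specified by real algebraic numbers.

**THEOREM 3.2.** *There is an algorithm which, given an algebraic datum, generates a sequence of finite systems of linear inequalities with algebraic coefficients. The datum is admissible if and only if each of these systems is solvable.*

PROOF: Let $b$ be a rational bound for the norms of the matrices in the $H_i$. Take as unknowns the numbers $g_i(x)$ at rational points $x$. For rational $t,x,x'$, and for $y$ in a finite set of algebraic generators of $K$, impose

$$G(tx)=t^2G(x),\qquad \langle y,G(x)\rangle\geqslant0,\qquad |g_i(x)-g_i(x')|\leqslant b(\|x\|+\|x'\|)\|x-x'\|.$$

Any solution extends to $X$ with known local Lipschitz constants.

Fix a compactly supported, piecewise polynomial $C^3$ probability density with rational coefficients, and let $\rho$ run through its normalised rational translates and dilates. Consider each such $\rho$, each inequality $\operatorname{tr}(TM)\leqslant\beta$ in a description of $H_i$, and each integer $j\geqslant1$. Require the Riemann sum of $\int g_i\operatorname{tr}(T\rho'')$ over $j^{-1}\mathbb Z^n$ to be at most $\beta+C/j$. Here $C/j$ is a bound for the error of that sum, computed from $b$, $T$ and $\rho$.

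By Fact 1, the solutions of this whole list are exactly the restrictions of models. Each unknown is confined to a compact interval. Hence the list is solvable if and only if every finite initial part is solvable. ∎

An *algebraic family* is a family $(A,H+\lambda M)$, $\lambda\in R$, where $(A,H)$ is algebraic, $M\in E^k$ has algebraic entries, and $M[v,v]\in Q$ for all $v$. By Theorem 3.1, admissibility persists when $\lambda$ increases. The *threshold* of the family is the infimum of the $\lambda$ for which it is admissible. A real number is *left-computable* if it is the limit of a computable increasing sequence of rationals.

**THEOREM 3.3.**

1. *Every finite threshold of an algebraic family is left-computable.*
2. *There are integers $n,k$ such that every left-computable real number is the threshold of an algebraic family with $X=R^n$ and $Q=R^k_+$. All coefficients can be taken in $\mathbb Q(\sqrt2)$.*

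PROOF OF PART 1: Theorem 3.2 allows us to enumerate the rational $\lambda$ for which the datum is not admissible. Their supremum is the threshold. ∎

Part 2 is proved in Section 4.

**COROLLARY 3.1.** *There is one algebraic family, with $Q=R^k_+$, for which no algorithm decides admissibility at rational $\lambda$. Every necessary condition for invexity that is decidable on this family accepts infinitely many data which belong to no invex map.*

PROOF: Let $S\subset\mathbb N$ be recursively enumerable but not recursive, and use the threshold $\sum_{j\in S}4^{-j}$. A decision procedure would compute this number by bisection, and so would decide $S$. A procedure making only finitely many errors could be corrected by a finite table. ∎

REMARK 3.1. By the Tarski–Seidenberg theorem [3], conditions (1.2) and (1.3) are decidable for algebraic data, and their finite thresholds are algebraic numbers. Corollary 3.1 concerns the same kind of input: a matrix and a finite list of polytopes.

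## 4. Examples

We first encode a left-computable number in linear inequalities between functions of one variable. We use the Davis–Putnam–Robinson–Matiyasevich theorem [11]: every recursively enumerable subset of $\mathbb N^2$ is the projection of the zero set in $\mathbb N^D$ of an integer polynomial. Applying the theorem to a universal enumerable set shows that $D$ and a bound for the degree can be fixed once and for all.

Two ideas in the next proof are borrowed. Values of polynomials are represented by products of matrices, as in the theory of rational series [14]. These products are then represented by a solution of a two-scale equation, as in [5].

**LEMMA 4.1.** *Let $\alpha\in(0,1)$ be left-computable. There is a finite system*

$$\pi_j\sum_{i=1}^l c_{ji}B_i(\ell_i(s,t))+\delta c_j+q_j(s,t)\geqslant0\qquad((s,t)\in R^2) \tag{4.1}$$

*in unknown functions $B_i:R\to R$, of size independent of $\alpha$, with the two properties below. Here $\pi_j=\pm1$, $c_{ji}\geqslant0$, the $\ell_i$ are nonconstant affine functions, and the $q_j$ are sums of squares of affine functions. The numbers $c_1=\lambda$ and $\delta>0$ are parameters, and all other coefficients are rational.*

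1. *If (4.1), with $16q_j$ in place of $q_j$, has a $C^1$-solution, then $\lambda\geqslant\alpha$.*
2. *There are $C^2$-functions $B_i^0$, each taking a single value outside $[-2,2]$, such that the functions $\delta B_i^0$ solve (4.1) for $\lambda=\alpha$ and all small $\delta$.*

PROOF: The set $\{(a,b)\in\mathbb N^2:a<\alpha b\}$ is recursively enumerable. Let $U(\nu_1,\dots,\nu_D)$ represent it as above, and put

$$P_\lambda(\nu)=\lambda\nu_2-\nu_1\big(1-U(\nu)^2\big).$$

The zeros of $U$ impose the inequalities $\lambda b\geqslant a$ for $a<\alpha b$. The other lattice points impose nothing when $\lambda\geqslant0$. Hence

$$P_\lambda\geqslant0\text{ on }\mathbb N^D\iff\lambda\geqslant\alpha. \tag{4.2}$$

Let $V$ be the space of polynomials of a fixed bounded degree containing the $P_\lambda$, normed by the largest modulus $|\cdot|$ of a coefficient. Define

$$(S_dP)(\nu)=P(\nu+e_d)\quad(1\leqslant d\leqslant D),\qquad T_ds=\frac{s+5d}{5D+5}\quad(0\leqslant d\leqslant D).$$

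The intervals $T_d[-2,2]$ are disjoint and lie in $(-1,1)$. For a word $\omega$ in the letters $1,\dots,D$, let $S_\omega$ and $T_\omega$ be the corresponding compositions. Fix a rational $\rho>0$ with $\rho D(5D+5)^2\max_d\|S_d\|<1$.

Consider unknown functions $u:R\to V$ and $\psi,\theta:R\to R$, and let $u_0$ be the constant coefficient of $u$. For all $s$ and $1\leqslant d\leqslant D$, require

$$\begin{gathered}
\theta(s)\leqslant\delta\lambda,\qquad u_0(s)\geqslant0,\qquad |u(s)-\delta P_0-\theta(s)\nu_2|\leqslant s^2,\\
\psi(s)\leqslant s^2,\qquad\psi(T_ds)\leqslant\psi(s),\qquad |u(T_ds)-\rho S_du(s)|\leqslant\psi(s).
\end{gathered} \tag{4.3}$$

*Necessity.* Given a solution, put $\mu=\theta(0)/\delta\leqslant\lambda$. Induction on the length $|\omega|$ gives

$$\psi(T_\omega0)=0,\qquad u(T_\omega0)=\delta\rho^{|\omega|}S_\omega P_\mu.$$

The constant coefficient of $S_\omega P_\mu$ is the value of $P_\mu$ at the vector of letter counts of $\omega$. Thus $u_0\geqslant0$ and (4.2) give $\lambda\geqslant\mu\geqslant\alpha$. The argument is unchanged if $s^2$ is replaced by $16s^2$.

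*Sufficiency.* Let $\lambda=\alpha$. Choose a smooth $\varphi\geqslant0$, supported in $T_0[-2,2]$ and equal to $1$ near $0$. Put

$$\theta=\delta\alpha,\qquad u(s)=\delta\sum_\omega\rho^{|\omega|}\varphi(T_\omega^{-1}s)S_\omega P_\alpha,$$

where the empty word is included. The series converges in $C^2$, its sum is supported in $[-1,1]$, and $u_0\geqslant0$. Moreover,

$$u=\delta\varphi P_\alpha+\rho\sum_{d=1}^D S_d\,u\circ T_d^{-1}.$$

By disjointness of the intervals, $u=\delta P_\alpha$ near $0$, and $u(T_ds)=\rho S_du(s)$ for $|s|\leqslant2$.

Take $\psi=C\delta\Psi$, where $\Psi$ is a smooth nondecreasing function of $|s|$, equal to $0$ for $|s|\leqslant1$ and to $1$ for $|s|\geqslant2$. Since $|T_ds|\leqslant\max(1,|s|)$, all of (4.3) holds for a large fixed $C$ and all small $\delta$.

*Reduction to (4.1).* In (4.1) each unknown has just one argument $\ell_i$, so we need copies of the unknowns. Let $a,b$ be affine functions of $(s,t)$ with independent linear parts. Given $B(a)$, introduce $\widehat B(b)$ and $\widetilde B((a+b)/2)$, subject to

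$$\Big|B(a)+\widehat B(b)-2\widetilde B\Big(\frac{a+b}2\Big)\Big|\leqslant(a-b)^2,\qquad |B(a)-\widehat B(b)|\leqslant a^2+b^2. \tag{4.4}$$

For $C^1$-functions, differentiating on $a=b$ gives $B'=\widetilde B'=\widehat B'$, and the second inequality gives $B(0)=\widehat B(0)$. So $\widehat B=B$, also when the right sides are multiplied by $16$. Conversely, (4.4) holds with all three functions equal whenever $B'(0)=0$ and $|B''|\leqslant2$. These conditions hold for the solution above when $\delta$ is small.

Use (4.4) to copy $\psi$ and each coordinate of $u$ from the argument $s$ to $t$, and then from $t$ to each $T_ds$. Finally, give each unknown $B$ a partner $\overline B$ with the same argument, subject to $\pm(B+\overline B)\geqslant0$. Replacing $-B$ by $\overline B$ in the other inequalities produces the form (4.1), with $\theta\leqslant\delta\lambda$ as its first row. ∎

From now on, $\ell_i(\xi)$ and $q_j(\xi)$ denote the linear and quadratic forms on $R^3$ which take the previous values at $\xi=(s,t,1)$. We set $J_i\xi=(\ell_i(\xi),\xi_3)$. These maps are surjective. If we may choose the cone, three variables are enough.

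EXAMPLE 4.1. Let $n=3$ and $A=0$. For $i\leqslant l$ put $H_i=J_i^TZJ_i$, where $Z$ consists of the symmetric $2\times2$ matrices with entries in $[-1,1]$. Let $H_{l+j}$ consist of the Hessian of $\delta c_j\xi_3^2+q_j(\xi)$, and let

$$Q=\Big\{a:\ \pi_j\sum_ic_{ji}a_i+a_{l+j}\geqslant0\text{ for all }j\Big\}.$$

This cone has nonempty interior. By Fact 3, a model restricts on $\xi_3=1$ to a solution of (4.1). Conversely, for $\lambda=\alpha$ and a small rational $\delta$, the functions $\delta\xi_3^2B_i^0(\ell_i(\xi)/\xi_3)$, together with the prescribed quadratic components, form a model. The threshold is therefore $\alpha$.

The orthant is harder. Its multipliers are nonnegative, so (2.1) bounds the components only from below, and the rows with $\pi_j=-1$ cannot be imposed directly. The next lemma supplies a class of functions which can carry an arbitrary small profile $B$ in one place only by carrying at most $-B$ in another. Let $\Sigma=\{-1,1\}^2$, and write points of $R^8$ as $(p,\zeta,z)\in R^2\times R^4\times R^2$.

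**LEMMA 4.2.** *There are a polytope $H_0$ of symmetric $8\times8$ matrices and quadratic forms $\beta_1,\beta_2$, all defined over $\mathbb Q(\sqrt2)$, and constants $C,\delta_0>0$, such that the class*

$$\mathcal G=\{g\in\mathcal S(H_0):g\geqslant \beta_1,\ g\geqslant \beta_2\}$$

*has the following properties.*

1. *Every $g\in\mathcal G$ satisfies $\sum_{\sigma\in\Sigma}g(p,0,\sigma/4)\leqslant0$ for all $p$.*
2. *Let $B\in C^2(R)$ take a single value outside $[-2,2]$, with $|B|,|B'|,|B''|\leqslant\delta_0$. Then there is $g\in\mathcal G$ such that, for all $\sigma\in\Sigma$ and $p_2\ne0$,*

$$|g(p,\zeta,z)-B(p_1/p_2)z_1z_2|\leqslant C\big(\|\zeta\|^2+\|z-p_2\sigma/4\|^2\big). \tag{4.5}$$

PROOF: Identify $(p,\zeta)$ isometrically with $w=(a,b)\in R^3\times R^3$ by

$$(p_1,p_2,\zeta_1)=\frac{a+b}{\sqrt2},\qquad(\zeta_2,\zeta_3,\zeta_4)=\frac{a-b}{\sqrt2}.$$

Put $\tau=(\|a\|^2-\|b\|^2)/\|w\|^2$, so that $|\tau|\leqslant2\|\zeta\|/\|w\|$.

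*Step 1: a rigid function.* The Laplacian of $\|w\|^2\chi(\tau)$ is

$$\mathcal L\chi=4(1-\tau^2)\chi''-12\tau\chi'+12\chi.$$

We have the identity

$$(1-2\tau^2)\mathcal L\chi=4\big[(1-\tau^2)(1-2\tau^2)\chi'+(3\tau-2\tau^3)\chi\big]'.$$

If $\|w\|^2\chi(\tau)$ has a Lipschitz gradient, then $|\chi'|\leqslant C(1-\tau^2)^{-1/2}$, and so

$$\int_{-1}^1(1-2\tau^2)\mathcal L\chi\,d\tau=4\big(\chi(1)+\chi(-1)\big). \tag{4.6}$$

Set $\Lambda=24\sqrt2$, $\gamma=4-2\sqrt2$ and $h_0(w)=\|w\|^2\phi(\tau)$, where

$$\phi(\tau)=\begin{cases}(2\tau^2-1)/\sqrt{1-\tau^2}&\text{if }2\tau^2\leqslant1,\\ 4|\tau|-2\sqrt2&\text{if }2\tau^2\geqslant1.\end{cases}$$

The two expressions agree to first order where they meet, so $h_0$ has a Lipschitz gradient. The function $\phi$ increases with $|\tau|$ from $-1$ to $\gamma<2$, and it has the sign of $2\tau^2-1$. Direct calculation gives $\Delta h_0=0$ where $\phi<0$, and $\Delta h_0=-\Lambda$ where $\phi>0$. (This is the unstable free boundary equation studied in [12].)

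*Step 2: an extension with room for perturbations.* Choose a smooth nondecreasing function $m$ on $[0,\infty)$ as follows: $m(r)=r^2$ on $[0,1]$; $m''$ decreases strictly from $2$ to $0$ on $[1,3]$; $-1\leqslant m''\leqslant0$ afterwards; and $m$ is eventually constant. Then $rm''\leqslant m'$. The function $\kappa=7rm'-r^2m''$ is thus bounded and nonnegative, and $\kappa\geqslant cr^2$ on $[0,3]$.

With $r=\|z\|/\|w\|$, put

$$h_1(w,z)=h_0(w)\big(1-\epsilon m(r)\big).$$

This function is even and homogeneous of degree two. It is a constant multiple of $h_0$ for large $r$, so it has a Lipschitz gradient on $R^8$. Almost everywhere,

$$\Delta_wh_1=(1-\epsilon m)\Delta h_0+\epsilon\phi\kappa,\qquad \partial_{z_i}^2h_1=-\epsilon\phi\mu_i,$$

where $\mu_i$ is a convex combination of $m''(r)$ and $m'(r)/r$. In particular $-1\leqslant\mu_i\leqslant2$, and $\mu_i\leqslant2-c$ for $2\leqslant r\leqslant3$.

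Fix a sufficiently small rational $\epsilon>0$. Then $h=h_1$ satisfies

$$-\Lambda\leqslant\Delta_wh\leqslant0,\qquad\partial_{z_1}^2h\leqslant2\epsilon,\qquad\partial_{z_2}^2h\leqslant2\epsilon. \tag{4.7}$$

For $|\tau|\leqslant1/2$ it satisfies the stronger bounds

$$-1\leqslant\Delta_wh_1\leqslant-cr^2\quad(r\leqslant3),\qquad\partial_{z_i}^2h_1\leqslant2\epsilon-c\quad(2\leqslant r\leqslant3). \tag{4.8}$$

Take an integer $N_0\geqslant1+\operatorname{ess\,sup}\|h_1''\|$. Let $H_*$ be the polytope of Hessians which satisfy (4.7) and have all entries in $[-N_0,N_0]$. Consider the functions $h\in\mathcal S(H_*)$ such that

$$h\geqslant\gamma\|a\|^2-N_0(\|b\|^2+\|z\|^2),\qquad h\geqslant\gamma\|b\|^2-N_0(\|a\|^2+\|z\|^2). \tag{4.9}$$

Define $\mathcal G$ as the class of the corresponding functions

$$g=h+\|w\|^2-\epsilon\|z\|^2.$$

It has the form stated in the lemma.

*Step 3: proof of property 1.* For such an $h$, let $v=h(\cdot,0)-h_0$. By (4.7) and Fact 2, $(1-2\tau^2)\Delta v\leqslant0$ almost everywhere. By (4.9), $v\geqslant0$ on the subspaces $a=0$ and $b=0$.

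Apply (4.6) to the average of $v$ over $O(3)\times O(3)$. The left side is nonpositive and the right side is nonnegative, so both vanish. It follows that $\Delta v=0$ almost everywhere and that $v=0$ on both subspaces. Being harmonic and homogeneous of degree two, $v$ is a quadratic form, and it is therefore bilinear in $(a,b)$. But (4.9) also gives $v\geqslant-C\|b\|^2$. Hence $v=0$.

Since $\tau=0$ when $\zeta=0$, we obtain $g(p,0,0)=0$. By (4.7), $g$ is concave in $z_1$ and in $z_2$ separately. Property 1 follows.

*Step 4: proof of property 2.* Let $\chi$ be smooth, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Put

$$h_2=B(p_1/p_2)\,\chi(12\|\zeta\|/\|p\|)\,\chi(r)\,z_1z_2,$$

extended by continuity. This function is even, homogeneous of degree two and $C^2$ away from $0$. It is supported where $|\tau|\leqslant1/2$ and $r\leqslant3$. Also

$$\|h_2''\|\leqslant C\delta_0,\qquad|\Delta_wh_2|\leqslant C\delta_0r^2,\qquad\partial_{z_i}^2h_2=0\quad(r\leqslant2).$$

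By (4.8), $h=h_1+h_2$ belongs to $\mathcal S(H_*)$ and has $\|h''\|\leqslant N_0$ if $\delta_0$ is small. On the subspace $b=0$, $z=0$ it equals $\gamma\|a\|^2$, and its normal derivatives vanish. Taylor's theorem gives the first inequality in (4.9). The second follows in the same way, so $g\in\mathcal G$.

If $\|\zeta\|\leqslant\|p\|/6$ and $\|z\|\leqslant\|p\|$, then

$$g-B(p_1/p_2)z_1z_2=(1+\phi(\tau))(\|w\|^2-\epsilon\|z\|^2)=O(\|\zeta\|^2),$$

because $1+\phi(\tau)=O(\tau^2)$. At all other points,

$$\|\zeta\|^2+\|z-p_2\sigma/4\|^2\geqslant c(\|w\|^2+\|z\|^2).$$

In both cases (4.5) follows. ∎

PROOF OF THEOREM 3.3, PART 2: A rational shift of $\lambda$ reduces the problem to a threshold $\alpha\in(0,1)$. Take the system of Lemma 4.1 and a rational $\delta>0$ so small that the functions $B_i=\delta B_i^0$ solve it for $\lambda=\alpha$ and satisfy the hypothesis of Lemma 4.2.

Let $n=\max(9,l)$, and denote the first nine coordinates of $x\in R^n$ by $(\xi,\zeta,z)\in R^3\times R^4\times R^2$. Put

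$$L_ix=(J_i\xi,\zeta,z),\qquad W_\sigma=\|\zeta\|^2+\|z-\xi_3\sigma/4\|^2.$$

For unknown $g_1,\dots,g_l\in\mathcal S(H_0)$, consider the following inequalities on $R^n$:

$$g_i(L_ix)-\beta_1(L_ix)\geqslant0,\qquad g_i(L_ix)-\beta_2(L_ix)\geqslant0, \tag{4.10}$$

$$\sum_ic_{ji}g_i(L_ix)+\tfrac14\delta c_j\langle\sigma,z\rangle^2+q_j(\xi)+NW_\sigma\geqslant0. \tag{4.11}$$

We impose (4.11) for each $j$ and for both $\sigma\in\Sigma$ with $\sigma_1\sigma_2=\pi_j$. We claim that, for a large integer $N$, this system is solvable exactly when $\lambda\geqslant\alpha$.

*Necessity.* By (4.10), $g_i\in\mathcal G$. Define

$$B_i^\pm(s)=8\sum_{\sigma_1\sigma_2=\pm1}g_i\big((s,1),0,\sigma/4\big).$$

Lemma 4.2 gives $B_i^-\leqslant-B_i^+$. Evaluate (4.11) at $\xi=(s,t,1)$, $\zeta=0$, $z=\sigma/4$, add over the two $\sigma$ and multiply by $8$. Since $c_{ji}\geqslant0$, we obtain

$$\pi_j\sum_ic_{ji}B_i^+(\ell_i(s,t))+\delta c_j+16q_j(s,t)\geqslant0.$$

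Lemma 4.1 yields $\lambda\geqslant\alpha$.

*Sufficiency.* The left sides are nondecreasing in $\lambda$, so we may assume $\lambda=\alpha$. Choose $g_i\in\mathcal G$ for $B_i$ as in (4.5). By continuity it is enough to check (4.11) for $\xi_3\ne0$. The function

$$b_j(\xi)=\pi_j\sum_ic_{ji}B_i(\ell_i(\xi)/\xi_3)+\delta c_j$$

is bounded and satisfies $b_j\xi_3^2+q_j\geqslant0$. We also have

$$\tfrac14\langle\sigma,z\rangle^2-\pi_jz_1z_2=\tfrac14(\sigma_1z_1-\sigma_2z_2)^2\leqslant W_\sigma.$$

By (4.5), the left side of (4.11) is therefore at least

$$b_j\pi_jz_1z_2+q_j+(N-C)W_\sigma.$$

If $\|z-\xi_3\sigma/4\|\leqslant|\xi_3|/4$, then $0\leqslant\pi_jz_1z_2\leqslant\xi_3^2$. Since $q_j\geqslant0$, the first two terms then have a nonnegative sum. Otherwise $\|z\|^2\leqslant CW_\sigma$, and the last term dominates the first when $N$ is large. This proves the claim.

*The datum.* List (4.10) and (4.11) in the form

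$$\sum_{i=1}^l a_{\nu i}\,g_i(L_ix)+\tfrac12N_\nu[x,x]\geqslant0\qquad(1\leqslant\nu\leqslant l'),$$

where $a_{\nu i}\geqslant0$. Put $k=l+l'$, $H_i=L_i^TH_0L_i$ for $i\leqslant l$, and $H_{l+\nu}=\{N_\nu\}$. Define $A$ by

$$(Ax)_i=x_i\quad(i\leqslant l),\qquad(Ax)_{l+\nu}=-\sum_ia_{\nu i}x_i.$$

For $Q=R^k_+$, the cone $K$ is generated by the vectors $e_{l+\nu}+\sum_ia_{\nu i}e_i$. By Facts 2 and 3, the models of this datum correspond exactly to the solutions of (4.10)–(4.11). The parameter $\lambda$ occurs in two components, each time as the coefficient of a positive semidefinite matrix. We thus have an algebraic family over $\mathbb Q(\sqrt2)$, and its threshold is $\alpha$ by Theorem 3.1. The integers $n,k$ do not depend on $\alpha$. ∎

## 5. Criteria in low dimensions

The dimensions obtained for the orthant in Theorem 3.3 are large, and we do not know the smallest ones in which admissibility is undecidable. For criteria of the type used in [13], the exact boundary can be found.

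Call a condition on $(A,H)$ *elementary* if it is a finite formula built from real polynomial inequalities and the relations $M\in H_i$, using logical connectives and quantifiers over real variables. The entries of $A$ may occur in the polynomials. For the orthant, (1.2) and (1.3) are elementary.

**THEOREM 5.1.** *Let $Q=R^k_+$.*

1. *If $n\geqslant3$ and $k\geqslant3$, no elementary condition is equivalent to admissibility.*
2. *If $n\leqslant2$ or $k\leqslant2$, admissibility is equivalent to the elementary condition*

$$(\exists M\in H)(\forall v)(\forall y\in K)\qquad yM[v,v]\geqslant0. \tag{5.1}$$

PROOF:

1. Adding unused variables and zero components reduces the problem to $n=k=3$. Let $Ax=(x_1,-x_1,-x_1)^T$ and

$$H_1=\{M:\operatorname{tr}M\leqslant0,\ \|M\|\leqslant N\},\qquad H_2=\{2I\},\qquad H_3=\{\operatorname{diag}(2N,2N,-2t)\},$$

where $N>0$ and $t$ are real. This datum is admissible if and only if some $g\in\mathcal S(H_1)$ satisfies

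$$g(x)\geqslant-\|x\|^2,\qquad g(x)\geqslant tx_3^2-N(x_1^2+x_2^2). \tag{5.2}$$

Let $t(N)$ be the supremum of such $t$. We shall prove that, for large $N$,

$$c\log N\leqslant t(N)\leqslant C\log N. \tag{5.3}$$

This suffices. An elementary description would make $t(N)$ semialgebraic, and a semialgebraic function tending to infinity grows like a positive power [3].

For the upper bound, average $g$ over rotations about the third axis. Then $g=\|x\|^2\phi(\theta)$, where $\theta$ is the polar angle. We have $\phi'(0)=\phi'(\pi/2)=0$, $|\phi''|\leqslant2N$, and

$$(\phi'\sin\theta)'\leqslant-6\phi\sin\theta\leqslant6\sin\theta.$$

Integration over $[0,\pi/2]$ shows that $\phi\leqslant0$ somewhere in that interval. Integration over $[\theta,\pi/2]$ gives $-\phi'(\theta)\leqslant6/\sin\theta$. Therefore

$$t\leqslant\phi(0)\leqslant\int_0^{\pi/2}\min(2N\theta,6/\sin\theta)\,d\theta\leqslant C\log N.$$

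For the lower bound, let $0<\epsilon\leqslant1$ and put

$$P=2x_3^2-x_1^2-x_2^2,\qquad s=\frac{x_1^2+x_2^2}{\|x\|^2},\qquad f=-P\log(\epsilon+s).$$

On the unit sphere, $P=2-3s$, $f\geqslant-2$, and

$$\Delta f=\frac{2Ps^2-2\epsilon P^2}{(s+\epsilon)^2}+\frac{24s(1-s)}{s+\epsilon}\leqslant28.$$

Thus $g=(f-5\|x\|^2)/7$ belongs to $\mathcal S(H_1)$ for $N=C\epsilon^{-2}$, and $g\geqslant-\|x\|^2$. Its derivatives in $x_1,x_2$ vanish on the third axis. Taylor's theorem gives (5.2) with $t=g(e_3)=(2\log(1/\epsilon)-5)/7$. This proves (5.3).

2. Condition (5.1) provides a quadratic model. Conversely, let $G$ be a model.

Suppose first that $k\leqslant2$, and fix $y\in K$. Let $\xi$ be a centred Gaussian vector with positive definite covariance $S$, and put $M=\mathbb E\,G''(\xi)\in H$. Integration by parts and homogeneity give

$$\operatorname{tr}(S\,yM)=2\,\mathbb E\langle y,G(\xi)\rangle\geqslant0.$$

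So the compact convex set $yH$ cannot be strictly separated from the positive semidefinite cone, and it must meet that cone. Now $K$ is $\{0\}$, a ray or $R^2_+$. In the last case we apply this conclusion to the two components separately. In each case (5.1) follows.

Suppose next that $n\leqslant2$. Since multipliers are nonnegative, it is enough to show that each $g\in\mathcal S(Z)$ has a majorant $\frac12M[x,x]$ with $M\in Z$. If it has none, compactness and separation give finitely many vectors $v_j$ with

$$\sum_j2g(v_j)>\beta:=\max_{M\in Z}\sum_jM[v_j,v_j]. \tag{5.4}$$

By Fact 2 these vectors are not collinear. After a linear change of variables we may assume $\sum v_jv_j^T=I$, so that $\Delta g\leqslant\beta$.

Write $v_j=\sqrt{a_j}(\cos(\theta_j/2),\sin(\theta_j/2))$. Then $\sum a_j=2$ and $\sum a_j(\cos\theta_j,\sin\theta_j)=0$. Hence there is a convex polygon, possibly a segment, with side lengths $a_j$ and outer normals at the angles $\theta_j$. Translate it to contain $0$. Its support function $h$ is nonnegative, $h''+h$ is the sum of point masses $a_j$ at $\theta_j$, and $\int_0^{2\pi}h=2$.

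The function $\phi(\theta)=g(\cos(\theta/2),\sin(\theta/2))$ has period $2\pi$ because $g$ is even, and $4(\phi''+\phi)\leqslant\beta$. Consequently

$$\sum_j2g(v_j)=2\int_0^{2\pi}h(\phi''+\phi)\,d\theta\leqslant\beta,$$

contrary to (5.4). ∎

REMARK 5.1. The passage to an even homogeneous model is essential in the last argument. By [1], a $C^{11}$-function of two variables need not have a touching $C^2$-minorant with Hessian in its generalised Hessian. Changing the sign gives the same statement for majorants.
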